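# $\tilde O(T^{5/6})$ Bandit Regret for Menus of Two-Part Tariffs, for Any Fixed Menu Length and Number of Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers up to $K$ units of an item to each of $T$ buyers through a menu of $\ell$ two-part tariffs, and observes only what is bought. Balcan and Beyhaghi obtained regret $\tilde O(T^{1-1/(2\ell+2)})$, the rate of a Lipschitz bandit with $2\ell$ parameters, and asked whether this dependence on $T$ is tight. We show that it is not. For all fixed $K$ and $\ell\ge3$, regret $\tilde O(T^{5/6})$ is achievable against an oblivious adversary. If the seller may post $2\ell$ tariffs, the regret falls to $\tilde O(T^{3/4})$, and $\tilde O(\varepsilon^{-3})$ i.i.d. buyers suffice to learn an $\varepsilon$-optimal menu of length $\ell$. Up to logarithms, a single posted price already needs that many. The hidden factors are $(\log T)^{O(K\ell)}$ times constants depending on $K$ and $\ell$.

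Menus of lotteries admit no such absolute exponent. Fix $m\ge2$ items and a benchmark length $\ell\ge2$. A seller who may post $L\ge\ell+2m+1$ lotteries has minimax regret $\tilde\Theta\big(\sqrt T+(T^m/L)^{1/(m+1)}\big)$.

## 1 Introduction

**Overview.** A seller rarely sees valuations and must learn from the choices that buyers make. Balcan and Beyhaghi (2024) gave the first no-regret algorithms of this kind for menus of two-part tariffs and menus of lotteries. They cover the parameter space with a grid and treat each grid point as an arm. As a result, their regret exponent tends to one as the menu grows.

For tariffs, their exponent equals the optimal one for Lipschitz bandits of the same dimension (Kleinberg et al., 2008). They left open whether it is optimal for menus too. We prove that, when the number of units is fixed, the exponent is at most $5/6$ however many tariffs the menu contains.

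**Problem Setup.** A two-part tariff charges an up-front fee and a fee per unit. A lottery charges a price for a random allocation of items. In each round the seller posts a menu of at most $L$ entries and sees the buyer's choice. The benchmark is the best fixed menu of at most $\ell$ entries in hindsight. The model of Balcan and Beyhaghi is $L=\ell$.

### 1.1 Our Contributions

**Structural Properties.** A buyer purchases $k$ units exactly when certain points in the plane, one per tariff and one for the outside option, all lie above a convex curve determined by her valuation. Quantities are integers, so the curve has integer slopes. We use this to expand revenue into terms that can each be measured by posting a menu. The expansion is sparse on both sides: a menu involves polylogarithmically many terms, and a buyer makes polylogarithmically many terms nonzero.

**Online Learning.** Only a few terms carry noticeable weight under the learner's current distribution over menus. The others cannot simply be dropped, because they have both signs and might hide the best menu. We replace them by measurable upper bounds. Measuring such a bound takes two tariffs for each tariff it involves. To respect the length limit, we use bounds that involve about half of the menu at a time, and count the surviving terms with Shearer's inequality.

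**Distributional Learning.** The same construction learns from the purchases of i.i.d. buyers. With $2\ell$ posted tariffs, its dependence on the accuracy is optimal up to logarithms.

**Menus of Lotteries.** Here the boundaries between choices have a continuum of directions. We show that this forces the exponent towards one as the number of items grows, for every fixed posted length. We also determine how much longer menus help.

### 1.2 Summary of Contributions

In the table, $K$, $m$ and $\ell$ are fixed and the adversary is oblivious.

| Family | Posted length | Regret |
|---|---|---|
| Tariffs, $\ell\ge3$ | $L=\ell$ | $\tilde O(T^{5/6})$ |
| Tariffs, $\ell\ge4$ | $L=\ell$ | $\tilde O(T^{4/5+O(1/\ell)})$ |
| Tariffs, $\ell\ge2$ | $L\ge\min\{2\ell,K\}$ | $\tilde O(T^{3/4})$ |
| Lotteries, $m,\ell\ge2$ | $L\ge\ell+2m+1$ | $\tilde\Theta(\sqrt T+(T^m/L)^{1/(m+1)})$ |

For $\ell\le2$ tariffs, the earlier exponent is already at most $5/6$. The third row includes the case where neither the seller nor the benchmark has a length limit.

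### 1.3 Related Work

**Learning Menus.** Balcan et al. (2018) bound the sample complexity of both families when valuations are observed. Under bandit feedback with $L=\ell$, Balcan and Beyhaghi (2024) give the exponents $1-1/(2\ell+2)$ for tariffs and $1-1/(2\ell m+4)$ for lotteries. Their tariff bound depends much more mildly on $K$ than ours, and we claim no improvement when $K$ grows with $T$. A single posted price already forces regret $\Omega(T^{2/3})$ (Kleinberg and Leighton, 2003).

**Exponents Independent of the Dimension.** The closest work is by Castiglioni et al. (2026a). They learn a multidimensional distribution function on a grid from $\tilde O(\varepsilon^{-3})$ one-bit queries, using the fact that few boxes can be heavy. This gives regret $\tilde O(T^{3/4})$ for fixed-price mechanisms, which they later improved in two dimensions (2026b). Their inputs are i.i.d., and every orthant can be queried. Our buyers are adversarial, and a short menu can express only a restricted set of price vectors.

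**Entries as Probes.** For one item, Dai et al. (2026) and Zuo (2026) show that two or three lotteries give regret $\tilde O(\sqrt T)$. Our lottery algorithm takes from Dai et al. the use of nearly free entries to ask dyadic queries. Theorem 9 shows that with $m\ge2$ items, the $\sqrt T$ rate requires about $T^{(m-1)/2}$ entries.

**Tools.** Our expansion is in the spirit of sparse grids (Bungartz and Griebel, 2004). It uses the classical fact that a product of directional differences annihilates ridge functions (see Pinkus, 2015). Optimistically biased estimates go back at least to Auer et al. (2002).

## 2 Model and Preliminaries

We describe tariffs here and lotteries in Section 4. A buyer has values $0=v(0)\le v(1)\le\dots\le v(K)\le1$. A menu $M$ of tariffs $(a_j,q_j)\in[0,1]^2$ charges $p(k)=\min_j(a_j+kq_j)$ for $k\ge1$ units, and $p(0)=0$. The buyer chooses $k$ to maximize $v(k)-p(k)$, breaking ties by a fixed rule. Her payment is $\mathrm{Rev}(M,v)$.

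**Online Setting.** The valuations $v_1,\dots,v_T$ are arbitrary and fixed in advance. In round $t$ the seller posts a menu $M_t$ of length at most $L$ and observes the quantity bought. The regret is
$$\sup_{|M|\le\ell}\sum_t\mathrm{Rev}(M,v_t)-\mathbb E\sum_t\mathrm{Rev}(M_t,v_t).$$

**Distributional Setting.** The buyers are i.i.d. and the feedback is the same. The seller must finally output a menu of length at most $\ell$ whose expected revenue is within $\varepsilon$ of the best such menu. The expectation includes the randomness of learning.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K$, $m$ and $\ell$, except in the exponent $4/5+O(1/\ell)$, where the constant is absolute. The notation $\tilde O$ also hides powers of $\log T$ depending on these parameters. None of these factors depends on $L$.

We use the standard guarantee for exponential weights.

**Lemma 1.** *Let $\mathcal C$ be finite, let $\hat r_t:\mathcal C\to[-b,b]$ be random, and let $w_t\propto\exp(\eta\sum_{s<t}\hat r_s)$. Suppose that $\mathbb E\langle w_t,\hat r_t^2\rangle\le S$ for all $t$, and that $\eta=\min\{1/b,\sqrt{\ln|\mathcal C|/(ST)}\}$. Then every $M\in\mathcal C$ satisfies*
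$$\mathbb E\sum_t\big(\hat r_t(M)-\langle w_t,\hat r_t\rangle\big)\le2\sqrt{ST\ln|\mathcal C|}+b\ln|\mathcal C|.$$

*Proof.* Applying $e^x\le1+x+x^2$, valid for $x\le1$, to the total weight bounds the left side by $\ln|\mathcal C|/\eta+\eta ST$. ∎

## 3 Menus of Two-Part Tariffs

**Theorem 2.** *Fix $K$ and $\ell$. Against an oblivious adversary, the following regret bounds are achievable under bandit feedback.*

1. *If $L=\ell\ge3$, regret $\tilde O(T^{5/6})$.*
2. *If $L=\ell\ge4$, regret $\tilde O(T^{(\kappa+2)/(\kappa+3)})$ with $\kappa=(\ell-1)/(\lfloor\ell/2\rfloor-1)$. This exponent tends to $4/5$ as $\ell\to\infty$.*
3. *If $\ell\ge2$ and $L\ge\min\{2\ell,K\}$, regret $\tilde O(T^{3/4})$.*

**Proof idea.** We run exponential weights on a very fine grid of menus, whose size enters only through logarithms. In each round we construct an upper bound on revenue that lies in the span of few measurable functions. It is valid for every menu and nearly exact on average under the current weights. Thus it never undervalues the best menu and barely overvalues the learner.

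### 3.1 Discretization Procedure

Let $n=2^\lambda$ be the least power of two with $n\ge(K+1)T^2$. Before the first round, draw $\xi$ uniformly from $(0,1/n)$. A *grid tariff* is a pair of integers $(a,q)$ with $0\le a\le n$ and $0\le q<n$. It is posted as $(a/n,\ q/n+\xi)$. Let $\mathcal C$ be the set of lists of $\ell$ grid tariffs, with repetitions allowed. Then $\ln|\mathcal C|=\tilde O(1)$.

The next lemma is the usual multiplicative discount (see Balcan et al., 2008).

**Lemma 3.** *For every menu $M$ of length at most $\ell$, some $M'\in\mathcal C$ has $\mathrm{Rev}(M',v)\ge\mathrm{Rev}(M,v)-4/T$ for all $v$ and $\xi$.*

*Proof.* Multiply all fees by $1-1/T$ and round down to multiples of $1/n$. The posted prices $p'$ are within $(K+1)/n\le T^{-2}$ of $(1-1/T)p$.

Suppose a buyer chooses $k$ under $p$ and $k'$ under $p'$. Adding her two optimality conditions gives $p(k)-p(k')\le p'(k)-p'(k')$, and hence $p(k)-p(k')\le2/T$. Since $p(k)\le1$, it follows that $p'(k')\ge p(k)-4/T$. ∎

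Put $V(k)=n(v(k)-k\xi)$, so that $V(0)=0$ and $V(k)\le n$. Facing grid tariffs, the buyer acts as if her values were $V$ and her prices were the integers $a+kq$. Almost surely, no buyer has $V(i)-V(k)\in\mathbb Z$ for $i\ne k$, so no ties between quantities occur. We fix such a $\xi$. In the rest of this section, "every buyer" means every buyer with this property.

### 3.2 Structural Properties

Fix a quantity $k\ge1$. Associate with a buyer the function
$$u(q)=\max_{0\le i\le K}\big(\lceil V(i)-V(k)\rceil-iq\big),\qquad q\ge0.$$
It is convex, its slopes lie in $\{0,-1,\dots,-K\}$, and it has at most $K$ breakpoints. It is integer-valued at integers and constant on $[n,\infty)$.

For an integer point $(q,b)$ with $q\ge0$, define the following function of the buyer:
$$\chi(q,b)=\mathbf 1\{u(q)\le b\}=\mathbf 1\{V(i)-V(k)\le b+iq\text{ for all }i\}.$$

Consider integer tariffs $(a_j,q_j)$ with nonnegative fees, and let $P=\min_j(a_j+kq_j)$. The buyer takes $k$ units exactly when $V(k)-P\ge0$ and $V(k)-P\ge V(i)-a_j-iq_j$ for all $i,j$. Therefore
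$$\mathbf 1\{\text{she buys }k\text{ units}\}=\chi(n,-P)\prod_j\chi(q_j,a_j-P).\tag{1}$$

A tariff attaining $P$ contributes a factor of the form $A_q:=\chi(q,-kq)$. For $0\le q<n$ we call $A_q$ an *anchor*. Let $\mathrm{dem}(q)$ be the quantity bought from the single tariff $(0,q)$. This function is nonincreasing, and $A_q=\mathbf 1\{\mathrm{dem}(q)=k\}$.

A *polynomial* is a linear combination of products of the functions $\chi(z)$, all for the same $k$. We use the following terms.

- Its *norm* is the sum of the absolute values of its coefficients.
- Its *degree* is the largest number of factors with abscissa less than $n$ in one product.
- It is *anchored* if every product contains an anchor.

A function of the buyer is *$L$-observable* if it has the form $\sum_i c_i\mathbf 1\{\text{she buys }k_i\text{ units from }M_i\}$, where each $M_i$ has at most $L$ grid tariffs and $\sum_i|c_i|\le1$. By posting $M_i$ with probability proportional to $|c_i|$, the seller obtains an unbiased estimate in $[-1,1]$ in one round.

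**Lemma 4.** *An anchored polynomial of degree at most $L$ and norm at most one is $L$-observable.*

*Proof.* It suffices to consider one product $\prod_j\chi(q_j,b_j)$. If $b_j+kq_j<0$ for some $j$, the product is identically zero.

Otherwise let $P=-\min_jb_j$, and post the tariffs $(b_j+P,q_j)$ with $q_j<n$. Their fees are nonnegative. Their lowest price for $k$ units is $P$, attained by the anchor. By (1), the indicator of buying $k$ units is
$$\chi(n,-P)\prod_{j:\,q_j<n}\chi(q_j,b_j).$$
This equals the given product. Indeed, the condition $u(n)\le-P$ follows from the factor with the least $b_j$, and it implies every factor with $q_j\ge n$. Finally, tariffs with up-front fee above $n$ are never used and can be removed. ∎

Let $Z=\{0,\dots,n\}\times\{-n,\dots,n\}$. The next lemma is the main structural result. Every node counts as its own ancestor.

**Lemma 5 (Sparse expansion).** *There is a forest, with a polynomial $\Delta_\tau$ at each leaf $\tau$ and a polynomial $B_\nu$ at each node $\nu$, that has the following properties.*

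- *(a) It has $\tilde O(1)$ roots and depth at most $\lambda$. Each node has at most four children.*
- *(b) Each $z\in Z$ has a set $\mathcal T(z)$ of $\tilde O(1)$ leaves with $\chi(z)=\sum_{\tau\in\mathcal T(z)}\Delta_\tau$.*
- *(c) All these polynomials have norm $O(1)$. Each $\Delta_\tau$ has degree at most one, and each $B_\nu$ has degree at most two. If $z$ has abscissa $n$, the polynomials at the leaves in $\mathcal T(z)$ and at their ancestors have degree zero.*
- *(d) For every buyer, $|\Delta_\tau|\le B_\nu$ whenever $\nu$ is an ancestor of $\tau$.*
- *(e) For every buyer, only $\tilde O(1)$ nodes have $B_\nu\ne0$.*

*Proof.* For a point $x$ and a list of vectors $\mathbf d=(d_0,\dots,d_{r-1})$, define the *term*
$$\Delta_{x,\mathbf d}=\sum_{S\subseteq\{0,\dots,r-1\}}(-1)^{r-|S|}\,\chi\Big(x-\sum_{i\in S}d_i\Big).$$
Let $Y(x,\mathbf d)$ be the set of points in this sum. For every vector $d$,
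$$\Delta_{x,\mathbf d}=\Delta_{x+d,\mathbf d}+\Delta_{x+d,(\mathbf d,d)}.\tag{2}$$

*Step 1: the expansion.* Start from $\chi(z)=\Delta_{z,\emptyset}$ at scale $h=1$. A term is *final* if its scale is $n$ or its list has length $r=K+2$. To any other term apply (2), choosing $d$ as follows.

- If $r=0$, then $x\in h\mathbb Z^2$. Choose $d\in\{0,h\}^2$ with $x+d\in2h\mathbb Z^2$.
- If $r\ge1$, then $x_1\in h\mathbb Z$. Choose $d\in\{0,\ (h,-(r-1)h)\}$ so that the abscissa of $x+d$ is in $2h\mathbb Z$.

Both new terms have scale $2h$. If $d=0$, the second is zero and is discarded.

Let $\mathcal T(z)$ be the resulting set of final terms. Each is determined by the scales at which its list grew, so there are at most $(\lambda+1)^{K+2}$. This proves (b).

Over all $z$, at most $(3\lambda+1)^{K+2}$ lists occur, and the scale $h$ of a final term is determined by its list. Put $\omega=2\|d_0\|_\infty$, or $\omega=n$ for the empty list. By construction, a final term satisfies
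$$\omega\le h,\qquad x\in h\mathbb Z\times\omega\mathbb Z,\qquad |x_2|=O(n),$$
and all abscissae in $Y(x,\mathbf d)$ lie in $[x_1-h,x_1]\cap[0,n]$.

*Step 2: when a final term is nonzero.* Suppose that $\mathbf d\ne\emptyset$ and $\Delta_{x,\mathbf d}\ne0$. Pairing the summands along $d_0$ shows that $\chi$ differs at two points of $Y(x,\mathbf d)$ that are $d_0$ apart. Since $u$ is $K$-Lipschitz,
$$|u(y_1)-y_2|\le(K+1)\omega\quad\text{for some }y\in Y(x,\mathbf d).\tag{3}$$
If also $h<n$, then
$$u\text{ is not affine on }[x_1-h,x_1].\tag{4}$$
To see this, note that the list then has length $K+2$, so it contains a multiple of $(1,-i)$ for every $i=0,\dots,K$. If $u$ had slope $-i$ throughout the interval, pairing the summands along that vector would cancel them all.

*Step 3: the forest.* For a final term $(x,\mathbf d)$ and $s=\omega,2\omega,\dots,n$, let $x^s$ be $x$ rounded up to $s\mathbb Z^2$ in both coordinates. The nodes are the triples $(\mathbf d,s,x^s)$ obtained in this way. For $s<n$, the parent of such a node is $(\mathbf d,2s,x^{2s})$. The nodes with $s=\omega$ are the leaves, and we identify them with the final terms. The nodes with $s=n$ are the roots. Property (a) follows.

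*Step 4: the upper bounds.* For $q\in\sigma\mathbb Z_{\ge0}$, define $\Gamma(q,\sigma)=1$ if $q\le\sigma$, and otherwise
$$\Gamma(q,\sigma)=\frac{u(q+\sigma)-u(q)}{\sigma}-\frac{u(q-\sigma)-u(q-2\sigma)}{\sigma}.$$
By convexity, $\Gamma\ge0$. Because the slopes are integers, $\Gamma\ge1$ if $u$ is not affine on $[q-\sigma,q]$. If $q>\sigma$ and $u$ is affine on $[q-2\sigma,q+\sigma]$, then $\Gamma=0$.

At a root, set $B_\nu=2^{K+2}$. At any other node $\nu=(\mathbf d,s,x^s)$, let $\sigma=\max\{s,h\}$ and set
$$B_\nu=2^{K+2}\,\Gamma(x^s_1,\sigma)\sum_{y\in Y(x^s,\mathbf d)}\mathbf 1\{|u(y_1)-y_2|\le2(K+1)s\}.\tag{5}$$

To prove (d), note that $|\Delta_\tau|\le2^{K+2}$, which settles the roots. Now suppose a leaf below a nonroot node $\nu$ is nonzero. Since $x^s-x\in[0,s)^2$, (3) makes one of the indicators in (5) equal to one. If $x_1^s\le\sigma$, then $\Gamma=1$. Otherwise $h<n$, and (4) gives $\Gamma\ge1$ because $[x_1-h,x_1]\subseteq[x^s_1-\sigma,x^s_1]$. Hence $B_\nu\ge2^{K+2}$.

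To prove (e), fix one of the $\tilde O(1)$ pairs $(\mathbf d,s)$. Since $u$ has at most $K$ breakpoints, $\Gamma$ is nonzero at only $O(1)$ abscissae in $\sigma\mathbb Z$. For each of them, the sum in (5) is nonzero at only $O(1)$ ordinates in $s\mathbb Z$.

For (c), the claim about $\Delta_\tau$ is immediate. Each indicator in (5) is a difference of two functions $\chi$. When it equals one, the four values $u(q')$ in $\Gamma$ lie within $R=5(K+1)\sigma$ of $y_2$. On that event,
$$u(q')=y_2+R-\sum_{b=y_2-R}^{y_2+R-1}\chi(q',b).$$
Substitute these expressions into $\Gamma$. The constants cancel, leaving a polynomial of degree at most one and norm at most $8R/\sigma=O(1)$. So $B_\nu$ has degree at most two and norm $O(1)$.

Finally, if $z$ has abscissa $n$, every step of the expansion is vertical. Then $h=n$, $\Gamma=1$, and only the abscissa $n$ occurs. ∎

### 3.3 An Optimistic Approximation of Revenue

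**Proposition 6.** *Let $1\le g\le\ell-1$ be an integer, and suppose that one of the following holds:*

- *(I) $L\ge\max\{\ell,2g+2\}$ and $\kappa=(\ell-1)/g$;*
- *(II) $L\ge\max\{\ell,2g+1\}$ and $\kappa=1+(\ell-1)/g$.*

*For every fully supported distribution $w$ on $\mathcal C$ and every $\varepsilon\in(0,1)$, there are $D=\tilde O(\varepsilon^{-\kappa})$ $L$-observable functions $f_i$ and coefficients $c_i(M)$ with $\sum_i|c_i(M)|=\tilde O(1)$ such that the following holds. For every buyer, $\widetilde{\mathrm{Rev}}(M,v)=\sum_ic_i(M)f_i(v)$ satisfies*
$$\widetilde{\mathrm{Rev}}(M,v)\ge\mathrm{Rev}(M,v)\ \text{ for all }M\in\mathcal C,\qquad \mathbb E_{M\sim w}\big[\widetilde{\mathrm{Rev}}(M,v)-\mathrm{Rev}(M,v)\big]=\tilde O(\varepsilon).$$

We first handle the factors of (1) other than the anchor. Let $\mathcal A$ be a finite set of anchored polynomials of degree one and norm $O(1)$. Assume the following two conditions.

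- For each $\alpha\in\mathcal A$, the function $|\alpha|$ is an anchored polynomial of degree at most $e$ and norm $O(1)$.
- Every buyer makes only $\tilde O(1)$ members of $\mathcal A$ nonzero.

A *tuple* is $\theta=(\alpha,z_0,\dots,z_{\ell-1})\in\mathcal A\times Z^\ell$, where $z_0$ has abscissa $n$. Write $F_\theta=\alpha\prod_j\chi(z_j)$.

**Lemma 7.** *Let $\mu$ be a measure on tuples with total mass $\tilde O(1)$. There is a family of $\tilde O(\varepsilon^{-(\ell-1)/g}+|\mathcal A|)$ functions, each $\max\{\ell,2g+e\}$-observable, with the following property. Each tuple has a linear combination $\tilde F_\theta$ of these functions, with coefficients of total absolute value $\tilde O(1)$, such that for every buyer*
$$\tilde F_\theta\ge F_\theta\ \text{ for all }\theta,\qquad\int(\tilde F_\theta-F_\theta)\,d\mu=\tilde O(\varepsilon).$$

*Proof.* By Lemma 5(b), $F_\theta$ is a sum of $\tilde O(1)$ products $\alpha\prod_j\Delta_{\tau_j}$ with $\tau_j\in\mathcal T(z_j)$.

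Let $G$ range over the sets consisting of $0$ and $g$ of the indices $1,\dots,\ell-1$. A *label* is a choice of $G$, of $\alpha$, and of a node $\nu_j$ for each $j\in G$. A tuple *carries* this label if it has the same $\alpha$ and each $\nu_j$ is an ancestor of a leaf in $\mathcal T(z_j)$. A label is *heavy* if the tuples carrying it have measure greater than $\varepsilon$, and *light* otherwise. Each tuple carries $\tilde O(1)$ labels, so $\tilde O(1/\varepsilon)$ labels are heavy.

*Products that are kept.* Keep a product if the label $(G,\alpha,(\tau_j)_{j\in G})$ is heavy for every $G$. A kept product is anchored, with degree at most $\ell$ and norm $O(1)$.

Shearer's inequality (Chung et al., 1986) states the following. If $X$ is a finite subset of a product set, and each coordinate belongs to at least $c$ of the index sets $G$, then $|X|^c\le\prod_G|X_G|$, where $X_G$ is the projection of $X$ onto $G$.

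Apply this to the kept products, regarding $(\alpha,\tau_0)$ as coordinate $0$. There are $\binom{\ell-1}{g}$ sets $G$, we may take $c=\binom{\ell-2}{g-1}$, and each projection has size $\tilde O(1/\varepsilon)$. So $\tilde O(\varepsilon^{-(\ell-1)/g})$ distinct products are kept.

*Products that are replaced.* Any other product has a light label. Starting from that label, replace one node at a time by its parent, for as long as some such move keeps the label light. Let $(G,\alpha,(\nu_j))$ be the label reached. Replace the product by
$$C\,|\alpha|\prod_{j\in G}B_{\nu_j},\tag{6}$$
where $C=O(1)$ bounds $\prod_{j\notin G}|\Delta_{\tau_j}|$. By Lemma 5(d), this is at least the absolute value of the product. It is anchored and has norm $O(1)$. Its degree is at most $e+2g$, since $B_{\nu_0}$ has degree zero.

The label reached either consists entirely of roots or arises from a heavy label by replacing one node with a child. By Lemma 5(a), only $\tilde O(|\mathcal A|+1/\varepsilon)$ functions (6) occur.

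Let $\tilde F_\theta$ be the sum after all replacements. Then $\tilde F_\theta\ge F_\theta$. After division by a constant, all the functions used are observable by Lemma 4.

*The error.* Fix a buyer. Each replacement adds at most twice the value of (6), which is $O(1)$. By Lemma 5(e) and the assumption on $\mathcal A$, only $\tilde O(1)$ labels make (6) nonzero. A label is used only if it is light, only by tuples carrying it, and at most $\tilde O(1)$ times per tuple. The integrated error is therefore $\tilde O(\varepsilon)$. ∎

*Proof of Proposition 6.* Revenue is the sum over $k\ge1$ of the posted price of $k$ units times the indicator (1). Quantities priced above one are never bought and can be omitted. It therefore suffices to approximate (1) for each $k$, over the menus that price $k$ at most one.

For such a menu, write (1) as $A_q\Pi$, where $\Pi=\prod_{j=0}^{\ell-1}\chi(z_j)$, all $z_j\in Z$, and $z_0=(n,-P)$. The distribution $w$ induces weights on $q\in\{0,\dots,n-1\}$.

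Let $I(q)$ be the largest dyadic interval of integers containing $q$ that is a singleton or has weight at most $\varepsilon$. Put $\bar q=\min I(q)$. The intervals $I(q)$ form a partition. Every dyadic interval strictly containing one of them has weight above $\varepsilon$, and there are only $\tilde O(1/\varepsilon)$ dyadic intervals of such weight. So the partition has $\tilde O(1/\varepsilon)$ parts.

Demand is monotone, so
$$|A_q\Pi-A_{\bar q}\Pi|\le E_q:=\mathrm{dem}(\min I(q))-\mathrm{dem}(\max I(q)).$$
The function $E_q$ is a constant multiple of a $1$-observable function. It vanishes on singleton parts, and its values on the distinct parts sum to at most $K$. Its $w$-average is thus at most $K\varepsilon$. We may therefore replace $A_q\Pi$ by $A_{\bar q}\Pi+E_q$. It remains to approximate $A_{\bar q}\Pi$.

*Case (II).* For each of the $\tilde O(1/\varepsilon)$ values of $\bar q$, apply Lemma 7 with $\mathcal A=\{A_{\bar q}\}$, $e=1$, and $w$ conditioned on that value. This uses $\tilde O(\varepsilon^{-1-(\ell-1)/g})$ functions in all, and the average error is $\tilde O(\varepsilon)$.

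*Case (I).* Let $\mathcal A$ consist of $A_0$ and the differences $A_{x+h}-A_x$ for the dyadic intervals $[x,x+2h)$ of weight above $\varepsilon$. Then $|\mathcal A|=\tilde O(1/\varepsilon)$. We can take $e=2$, because
$$|A_{x+h}-A_x|=A_{x+h}+A_x-2A_{x+h}A_x.$$
For each buyer, $\{q:A_q=1\}$ is an interval, so at most two differences are nonzero at each scale.

By telescoping, $A_{\bar q}$ is a sum of at most $\lambda+1$ members of $\mathcal A$. Give each resulting tuple the weight of its menu, adding weights when tuples coincide. The total mass is at most $\lambda+1$, and Lemma 7 applies. ∎

### 3.4 Online Learning Under Adversarial Inputs

> **Algorithm 1: Exponential weights with optimistic revenue**
>
> **Input:** accuracy $\varepsilon$ and exploration probability $\gamma$.
>
> Draw $\xi$, and let $w_1$ be uniform on $\mathcal C$. For each buyer $t$:
> 1. Construct $f_1,\dots,f_D$ and $c_i(M)$ from Proposition 6 for $w_t$.
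> 2. With probability $1-\gamma$, post a menu drawn from $w_t$ and set $\hat r_t=0$.
> 3. Otherwise, choose $i$ uniformly from $\{1,\dots,D\}$ and use the round to obtain an unbiased estimate $\hat f\in[-1,1]$ of $f_i(v_t)$. Set $\hat r_t(M)=Dc_i(M)\hat f/\gamma$.
> 4. Update the weights as in Lemma 1.

*Proof of Theorem 2.* Given the past, $\hat r_t(M)$ has mean $\widetilde{\mathrm{Rev}}(M,v_t)$. Its absolute value and its second moment are both $\tilde O(D/\gamma)$.

Apply Lemma 1. Use the first conclusion of Proposition 6 for the comparator and the second for $w_t$. For every $M\in\mathcal C$, this gives
$$\sum_t\mathrm{Rev}(M,v_t)-\mathbb E\sum_t\langle w_t,\mathrm{Rev}(\cdot,v_t)\rangle\le\tilde O\Big(\varepsilon T+\sqrt{T\varepsilon^{-\kappa}/\gamma}+\varepsilon^{-\kappa}/\gamma\Big).\tag{7}$$
Exploration costs at most $\gamma T$, and discretization costs at most $4$. With $\gamma=\varepsilon=T^{-1/(\kappa+3)}$, the regret is $\tilde O(T^{(\kappa+2)/(\kappa+3)})$.

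Part 2 is case (I) with $g=\lfloor\ell/2\rfloor-1$. For even $\ell\ge4$ this gives $\kappa\le3$. For odd $\ell\ge3$, case (II) with $g=(\ell-1)/2$ gives $\kappa=3$. This proves part 1.

For part 3, case (I) with $g=\ell-1$ uses $2\ell$ tariffs and gives $\kappa=1$. Any menu can also be shortened to $K$ tariffs by keeping a cheapest tariff for each quantity. ∎

**Remark.** Each $\tilde O(1)$ in Lemma 5 is $O((\log T)^{O(K)})$, and the proof multiplies $O(\ell)$ such factors. This gives the factor $(\log T)^{O(K\ell)}$ stated in the abstract. Also, the surcharge $\xi$ makes prices strictly increasing in the quantity, so observing the payment alone is enough.

### 3.5 Distributional Learning for Two-Part Tariffs

**Theorem 8.** *Fix $K$ and $\ell\ge2$. In the distributional setting, $\tilde O(\varepsilon^{-3})$ buyers suffice if $L\ge\min\{2\ell,K\}$, and $\tilde O(\varepsilon^{-5})$ suffice if $L=\ell\ge3$. For every $L$, $\Omega(\varepsilon^{-3})$ buyers are necessary.*

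*Proof.* Run Algorithm 1 with $\gamma=1$ and accuracy $T^{-1/(\kappa+2)}$. Output a menu drawn from $w_t$ for a uniformly random $t$. Since $v_t$ is independent of $(\xi,w_t)$, (7) and Lemma 3 bound the expected loss by $\tilde O(T^{-1/(\kappa+2)})$. The two upper bounds follow from $\kappa=1$ and $\kappa\le3$.

For the lower bound, consider buyers with $v(1)=\dots=v(K)$. Every menu then acts as the posted price $p(1)$. Finding an $\varepsilon$-optimal price for a general distribution on $[0,1]$, with constant probability, requires $\Omega(\varepsilon^{-3})$ posted-price queries (Paes Leme et al., 2023). Markov's inequality transfers this bound to expected loss. ∎

## 4 Menus of Lotteries

There are $m$ items, and a buyer has values $v\in[0,1]^m$. A lottery $(\phi,p)$, with $\phi\in\Phi$ and $p\ge0$, gives her utility $\phi\cdot v-p$. For additive buyers $\Phi=[0,1]^m$, and for unit-demand buyers $\Phi=\{\phi\ge0:\sum_i\phi_i\le1\}$.

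The null option $(0,0)$ has index $0$ and does not count towards the length. Ties go to the higher price and then to the lower index. The seller observes the option chosen. We define $\mathrm{Rev}(M,v)$ by the same rule for all $v\in\mathbb R^m$.

**Theorem 9.** *Fix $m\ge2$ and $\ell\ge2$, and let the buyers be additive or unit-demand. For every $L\ge\ell+2m+1$, which may depend on $T$, the minimax regret against an oblivious adversary is*
$$\tilde\Theta\Big(\sqrt T+(T^m/L)^{1/(m+1)}\Big).$$
*The lower bound holds for every $L\ge1$, with no logarithmic loss.*

### 4.1 Discretization Procedure

Let $\varepsilon=2^{-\lambda}$. Now let $\mathcal C$ be the set of menus with at most $\ell$ distinct nonnull entries, prices at most $m$, and all parameters in $\varepsilon\mathbb Z$. We use discounts proportional to rank, as Balcan and Beyhaghi do for tariffs.

**Lemma 10.** *For each menu $M$ of length at most $\ell$, some $M'\in\mathcal C$ has $\mathrm{Rev}(M',v')\ge\mathrm{Rev}(M,v)-O(\varepsilon)$ whenever $v\in[0,1]^m$ and $\|v'-v\|_\infty\le\varepsilon$.*

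*Proof.* Let $\zeta=6m\varepsilon$. Delete the entries priced above $m$ or below $(\ell+1)\zeta$. A buyer who chose one of them paid $O(\varepsilon)$.

Number the other entries by increasing price, round their parameters down to $\varepsilon\mathbb Z$, and discount entry $j$ by $j\zeta$. Including the move from $v$ to $v'$, the utility of entry $j$ changes by $j\zeta$ plus a number in $[-2m\varepsilon,(2m+1)\varepsilon]$. A buyer who chose $j$ therefore strictly prefers it to every lower index afterwards. Her payment falls by at most $\varepsilon+\ell\zeta$. ∎

### 4.2 Online Learning

Let $\xi$ be uniform on $[0,\varepsilon]^m$, and put $f_M(v)=\mathbb E_\xi\mathrm{Rev}(M,v-\xi)$. By Lemma 10, it suffices to compete with the functions $f_M$, $M\in\mathcal C$, at a cost of $O(\varepsilon T)$.

Let $M_\xi$ be $M$ with each price $p_j$ raised by $\phi_j\cdot\xi$. A buyer facing $M_\xi$ chooses as $v-\xi$ would under $M$, so she pays at least $f_M(v)$ in expectation.

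*Proof of the upper bound in Theorem 9.* Set $k=\min\{\lfloor(L-\ell)/(2m+1)\rfloor,T^m\}$. We run exponential weights on $\mathcal C$, with fresh independent randomness in each round.

*Expansion.* Shift the nested grids of side $h=\varepsilon,2\varepsilon,\dots,1$ by a common uniform vector in $[0,1]^m$. For a grid cube $Q$, let $c_M(Q)$ be the revenue of $M$ at the lower corner of $Q$ minus its revenue at the lower corner of the parent of $Q$. Omit the second term when $h=1$. If $Q_h(v)$ is the cube of side $h$ containing $v$, telescoping gives
$$f_M(v)=\mathbb E\sum_hc_M(Q_h(v)).$$
There are $O(h^{-m})$ cubes of side $h$ meeting $[0,1]^m$. Only $O(h^{1-m})$ of them have $c_M(Q)\ne0$, since for $h<1$ the parent must meet a hyperplane on which two options tie.

Choose $h$ uniformly and put $a(Q)=\mathbb E_{M\sim w_t}c_M(Q)^2$. Draw $k$ of these cubes independently with probabilities $\pi(Q)\propto a(Q)+h$. The normalizing constant is $O(h^{1-m})$. Hence the probability $\rho(Q)$ that $Q$ is drawn satisfies
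$$\frac1{\rho(Q)}\le1+\frac1{k\pi(Q)}\le1+O\Big(\frac{h^{1-m}}{k(a(Q)+h)}\Big).\tag{8}$$

*Probing.* Take as sites $y_i$ the centers of the drawn cubes and of their $2m$ face neighbors. Almost surely, $v$ lies in a drawn cube exactly when its center is the nearest site.

For an interior point $\phi^\circ$ of $\Phi$ and a small constant $\delta>0$, the pairs
$$e_i=\big(\phi^\circ+2\delta y_i,\ \delta(\|y_i\|^2-\min_{i'}\|y_{i'}\|^2)\big)$$
are lotteries. A buyer's favorite among them is the one with the nearest site.

Draw $M\sim w_t$, $\xi$, and a uniform $j\in\{0,\dots,\ell\}$, and put $\tau=\varepsilon^2/T^2$. Multiply every option of $M_\xi$ by $1-\tau$. If option $j$ exists, replace it by the copies obtained by adding $\tau e_i$ to it, one per site. The resulting menu has length at most $\ell+(2m+1)k\le L$. When $j=0$ the null option remains available. Choosing it implies that the free copy is a favorite copy, and we read it as that copy.

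Two options of $M$ differ by at least $\varepsilon$ in some parameter. So the probability over $\xi$ that two utilities are within $O(\tau)$ is $O(\tau/\varepsilon^2)=O(T^{-2})$. Outside this event, the buyer takes her favorite option of $M_\xi$, rescaled, or a copy of it.

At a total cost of $O(1)$, we may therefore analyze the following ideal process. The seller earns at least $\mathbb E_{M\sim w_t}f_M(v_t)$ in expectation. With probability $1/(\ell+1)$, independently of the cubes, the buyer's favorite option is $j$. In that case the seller learns which drawn cube, if any, contains $v_t$.

*Estimation.* On learning that $v_t\in Q$, set
$$\hat r_t(M)=(\lambda+1)(\ell+1)\,c_M(Q)/\rho(Q).$$
Otherwise set $\hat r_t=0$. This is unbiased for $f_M(v_t)$. By (8), Lemma 1 applies with $b=\tilde O(1+\varepsilon^{-m}/k)$ and $S=\tilde O(1+\varepsilon^{1-m}/k)$. The regret is
$$\tilde O\Big(\varepsilon T+\sqrt{T(1+\varepsilon^{1-m}/k)}+\varepsilon^{-m}/k\Big).$$
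Choose $\varepsilon$ within a factor of two of $(kT)^{-1/(m+1)}$. ∎

### 4.3 Lower Bound

**Proof idea.** We start from a distribution under which an $m$-dimensional family of two-entry menus is optimal. We then move a little mass across the purchase boundary of one of these menus. A Fourier estimate shows that each posted option reveals little about which boundary was chosen.

*Proof of the lower bound in Theorem 9.* We use values bounded by a constant, which can be rescaled to one.

*The base distribution.* Let $x$ be uniform on the ball $\mathcal B$ of radius $2$ around $x^*=(10,4,\dots,4)$. On $\mathcal B$, the value $\phi\cdot x$ is maximized by $\phi^*=(1,\dots,1)$ for additive buyers and by $\phi^*=(1,0,\dots,0)$ for unit-demand buyers.

Independently draw $s\in[s_0,s_1]$ with $\Pr[s\ge s']=s_0/s'$ for $s'\in[s_0,s_1]$. Here $s_0<1$ is a small constant and $s_1>1$ is a large one. Let $\mu_0$ be the law of $sx$.

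Fix a menu and $x$, and let $U(s)\ge0$ be the utility of the buyer $sx$. For almost every $s$ she pays $sU'(s)-U(s)=s^2(U(s)/s)'$. Integrating as in Myerson (1981), and including the atom at $s_1$, her expected payment is
$$s_0\,\phi\cdot x-U(s_0),\tag{9}$$
where $\phi$ is the allocation chosen at $s_1x$. Thus no menu of any length earns more than $R^*=s_0\,\phi^*\cdot x^*$.

Write $v=x^*+(y,z)$ with $y\in\mathbb R^{m-1}$, and put $r=1/(4m)$. For $\theta=(a,b)\in[0,r]^{m-1}\times[0,r]$, let $M_\theta$ have the following two entries.

- The first has allocation $\frac12(a,1)$ and price $\frac12((a,1)\cdot x^*+b)\ge2$. Its utility is $\frac12(z+a\cdot y-b)$.
- The second has allocation $\phi^*$ and a fixed price above $\max_{x\in\mathcal B}\phi^*\cdot x$.

For suitable $s_0$ and $s_1$, every buyer $s_0x$ buys nothing and every buyer $s_1x$ takes the second entry. By (9), every $M_\theta$ earns $R^*$.

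*The alternatives.* On the box $W=\{v:\|y\|_\infty\le r,\ |z|\le1\}$, which lies in the interior of $\mathcal B$, the measure $\mu_0$ dominates $2c_0$ times Lebesgue measure for some $c_0>0$.

Let $\psi$ be the $m$-th derivative of a smooth function supported in $[-1,1]$, chosen so that $|\psi|\le1$ and $\int_0^\infty\psi>0$. For $\varepsilon\le1/2$, define
$$G_\theta(v)=\mathbf 1\{\|y\|_\infty\le r\}\ \psi\big((z+a\cdot y-b)/\varepsilon\big).$$
This function is supported in $W$ and has integral zero. So $d\mu_\theta=d\mu_0+c_0G_\theta\,dv$ defines a probability distribution.

Let $\beta_\theta(M)=c_0\int G_\theta(v)\,\mathrm{Rev}(M,v)\,dv$ be the resulting change in revenue. Every menu has $|\beta_\theta(M)|=O(\varepsilon)$. Nobody in $W$ buys the second entry of $M_\theta$, so $\beta_\theta(M_\theta)\ge c_1\varepsilon$ for a constant $c_1>0$.

*The Fourier estimate.* For uniform $\theta$ and any $f\in L^2(W)$, we claim that
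$$\mathbb E_\theta\Big(\int fG_\theta\Big)^2=O(\varepsilon^{m+1})\,\|f\|_2^2.\tag{10}$$
Extend $f$ by zero, and let $I(a,b)=\int fG_{(a,b)}$ for all $(a,b)\in\mathbb R^m$. In the coordinates $(y,z)$, the Fourier transform of $I$ in $b$ is $\varepsilon\hat\psi(-\varepsilon\omega)\hat f(\omega a,\omega)$. Plancherel's theorem and the substitution $\eta=\omega a$ give
$$\iint I^2\,da\,db=\varepsilon^{m+1}\iint\frac{|\hat\psi(\varepsilon\omega)|^2}{|\varepsilon\omega|^{m-1}}\,|\hat f(\eta,\omega)|^2\,d\eta\,d\omega.$$
The fraction is bounded because $|\hat\psi(\omega)|=O(\min\{1,|\omega|^m\})$. This proves (10).

*Indistinguishability.* A posted menu divides the buyers into at most $L+1$ regions $X_j$. The KL divergence from its feedback under $\mu_0$ to its feedback under $\mu_\theta$ is at most
$$\sum_j\frac{(\mu_0(X_j)-\mu_\theta(X_j))^2}{\mu_\theta(X_j)}\le c_0\sum_j\frac{(\int_{X_j}G_\theta)^2}{\mathrm{vol}(X_j\cap W)},$$
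where regions with $\mathrm{vol}(X_j\cap W)=0$ contribute nothing. By (10), the average of this bound over $\theta$ is $O(L\varepsilon^{m+1})$.

Fix an algorithm, and let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its history under $\mu_0$ and $\mu_\theta$. Set $\varepsilon=\delta(LT)^{-1/(m+1)}$ for a small constant $\delta$. By the chain rule and Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is $O(\delta^{(m+1)/2})$.

Under $\mathbb P_0$ the posted menus do not depend on $\theta$. Applying (10) to their revenue functions bounds the average of $\sum_t\beta_\theta(M_t)$ by $O(T\varepsilon^{(m+1)/2})$. This is $O(\sqrt\delta\,\varepsilon T)$ because $m\ge2$. Passing to $\mathbb P_\theta$ adds $O(\delta^{(m+1)/2}\varepsilon T)$.

For small $\delta$, the seller therefore earns at most $TR^*+c_1\varepsilon T/2$ on average, while $M_\theta$ earns at least $TR^*+c_1\varepsilon T$. The regret is $\Omega(\varepsilon T)=\Omega((T^m/L)^{1/(m+1)})$.

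*The $\sqrt T$ term.* Let each buyer value only the first item, at $1/2$ or $1$ with equal probability. If the low type takes $(\phi,p)$, then $p\le\phi_1/2$, and the high type pays at most $1-\phi_1+p$. So every menu earns at most $1/2$ in expectation. In hindsight, the better of the posted prices $1/2$ and $1$ earns $T/2+\Omega(\sqrt T)$ in expectation. ∎

## 5 Discussion

**Tariffs versus Lotteries.** The two families have similar piecewise linear revenue functions, but they behave differently under bandit feedback. For tariffs, $K+1$ directional differences cancel every straight piece of a buyer's curve, which makes the expansion sparse. For lotteries, a small revenue gain can be hidden along any of a continuum of hyperplanes.

**Computational Efficiency.** Our algorithms keep a weight for every grid menu, so their running time is exponential in $\ell$. The results concern regret and the number of buyers needed.

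**Open Directions.** We do not determine the exact regret exponent for tariffs. For fixed $K$ it lies between $2/3$ and $5/6$ when $L=\ell$, and between $2/3$ and $3/4$ when $L=2\ell$. Our two upper bounds differ because $B_\nu$ and $|\alpha|$ have degree two. It would be interesting to know whether that cost is inherent, and whether the factor $(\log T)^{O(K\ell)}$ can be reduced.
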